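# The Price of Safe Exploration in Constrained Meta Reinforcement Learning with Identifiable Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained meta reinforcement learning (RL), an agent trains on simulated tasks and then adapts to a test task while deploying only feasible policies. Ni and Kamgarpour (2026) bound the cost of adaptation by a covering number of the task distribution. Their matching lower bound does not use safe exploration, which suggests that safety is free. We determine how far their guarantees can be improved when tasks are indexed by an identifiable $d$-dimensional parameter. For Lipschitz families with Slater margin $\xi$, the number of test episodes needed for accuracy $\varepsilon$ drops from $(\xi\varepsilon)^{-2-d}$ to $\xi^{-d/(d+2)}(\xi\varepsilon)^{-2}$. The regret over $K$ episodes drops from $K^{(d+1)/(d+2)}$ to $K^{(2d+2)/(3d+4)}$. We prove that both rates are optimal up to logarithms. Without safe exploration, $(\xi\varepsilon)^{-2}$ episodes suffice, so safety costs a factor $\xi^{-d/(d+2)}$. More generally, we obtain the optimal rate for every violation budget and every Hölder smoothness $\beta\in[1,2]$. Safety has a polynomial price exactly when $\beta<2$.

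## 1 Introduction

Reinforcement learning on a physical system should use few interactions and respect safety constraints during each of them. This paper studies how much the second requirement interferes with the first for an agent that has already trained on similar tasks.

Meta RL reduces interactions by training on a task distribution. Ye et al. (2023) show that test-time regret is then controlled by the number of tasks needed to cover the distribution. For finite task sets, faster rates hold when tasks are separated (Chen et al., 2022) or can be told apart by a few revealing policies (Mutti and Tamar, 2024). For unconstrained bandits with a continuous, identifiable parameter, Liu and Wang (2023) obtain $\sqrt K$ regret when the model is twice differentiable.

Constrained RL formalizes safety through constrained Markov decision processes (CMDPs), and *safe exploration* requires every deployed policy to be feasible. A strictly feasible baseline makes this possible in tabular problems (T. Liu et al., 2021; Bura et al., 2022). Zuo and Stradi (2026) show that a baseline with a poor margin costs only an additive regret term. Safety during best-arm identification has also been studied (Wang et al., 2022), and Shang et al. (2023) bound its cost in linear bandits by an additional forced-exploration term.

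Ni and Kamgarpour (2026) combine the two settings. Suppressing the discount factor, their algorithm explores safely and finds an $\varepsilon$-optimal policy in $\tilde O(\mathcal C/(\xi\varepsilon)^2)$ episodes, where $\mathcal C$ is a covering number at a radius proportional to $\xi\varepsilon$. They prove a lower bound of the same order that constrains only the output policy. They also remark that training helps little for a $d$-dimensional uniform distribution, where $\mathcal C\asymp(\xi\varepsilon)^{-d}$, and leave the use of further task structure to future work.

We settle this question for the continuous analogue of separation, in which different parameters give proportionally different values to some policy.

1. We prove a lower bound on the number of test episodes for every smoothness $\beta\in[1,2]$ and every budget on total constraint violation (Theorem 5.1). To our knowledge, it gives the first polynomial separation between safe and unrestricted test-time adaptation. For $\beta=1$, the separation persists for one fixed distribution along a sequence $\varepsilon\to0$ (Theorem 5.3).
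2. We prove a regret lower bound with exponent $\frac{2\beta+2d}{4\beta+(\beta+2)d}$ (Theorem 5.2). For a one-dimensional Lipschitz family, the exponent is $4/7$.
3. We match both bounds up to logarithms (Theorem 4.1). Appendix A compares the rates.

## 2 Problem Formulation

We recall the setting of Ni and Kamgarpour (2026) and then state our assumptions on the task family.

**Notation.** We write $[m]=\{1,\dots,m\}$, $[x]_+=\max\{x,0\}$ and $[x]_-=\max\{-x,0\}$. The norm $\|\cdot\|$ is the supremum norm. A number is *dyadic* if it equals $2^{-i}$ for an integer $i\ge0$. The symbols $O$ and $\Omega$ hide factors depending only on the constants $d,L,\lambda$ below. The symbol $\tilde O$ also hides powers of logarithms.

### 2.1 Constrained Markov Decision Processes

A task $M$ is a discounted CMDP with reward $r\in[0,1]$, constraint function $c\in[-1,1]$ and discount factor $\gamma$. A *policy* is a finite mixture of stationary Markov policies. One component is drawn with fresh randomness at the start of each episode, and the agent sees the draw. We use normalized values

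$$J^M_g(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t g(s_t,a_t),\qquad g\in\{r,c\},$$

and set $J^M=(J^M_r,J^M_c)$. These values are affine under mixing.

A policy is *feasible* if $J^M_c(\pi)\ge0$. Let $J^*(M)$ be the largest reward value of a feasible policy, which we assume is attained. The *gap* of $\pi$ is $J^*(M)-J^M_r(\pi)$. A policy is *$\varepsilon$-optimal* if its gap is at most $(1-\gamma)\varepsilon$. We compare tasks by

$$\Delta(M,M')=\sup_\pi\|J^M(\pi)-J^{M'}(\pi)\|.$$

### 2.2 Constrained Meta Reinforcement Learning

The task family is $\{M_\theta\}_{\theta\in[0,1]^d}$, with common state and action spaces, and $\mathcal D$ is any distribution of $\theta$. We write $J^\theta$ for $J^{M_\theta}$. For a margin $\xi$ and an accuracy $\varepsilon\le(1-\gamma)^{-1}$, set

$$\sigma=(1-\gamma)\xi,\qquad \bar\varepsilon=(1-\gamma)\varepsilon,\qquad \eta=\sigma\bar\varepsilon .$$

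**Assumption 2.1 (Simultaneous Slater's condition).** Some policy $\pi$ satisfies $J^\theta_c(\pi)\ge\sigma>0$ for all $\theta$.

**Assumption 2.2 (Smoothness).** There are $\beta\in[1,2]$ and $L\ge1$ such that every function $f(\theta)=J^\theta_g(\pi)$ has the following property. For each $\theta_0$ there is a vector $v$ with $\|v\|_1\le L$ and

$$|f(\theta)-f(\theta_0)-\langle v,\theta-\theta_0\rangle|\le L\|\theta-\theta_0\|^\beta\quad\text{for all }\theta. \tag{1}$$

**Assumption 2.3 (Identifiability).** For some $\lambda>0$ and all $\theta,\theta'$, we have $\Delta(M_\theta,M_{\theta'})\ge\lambda\|\theta-\theta'\|$.

Assumption 2.2 implies $\Delta(M_\theta,M_{\theta'})\le2L\|\theta-\theta'\|$, and for $\beta=1$ it is just Lipschitz continuity. The policy that separates two tasks in Assumption 2.3 may depend on the pair and may be infeasible.

**The training phase** draws independent tasks from $\mathcal D$. As in Mutti and Tamar (2024), simulation and computation are free, and the sampled tasks are known exactly. Our algorithm does not need their parameters.

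**The testing phase** draws an unknown task $M_{\rm test}\sim\mathcal D$. In episode $k$, the agent deploys a policy $\pi_k$ and observes a trajectory of length $H$. We count episodes. Our algorithm uses $H=\tilde O((1-\gamma)^{-1})$, and our lower bounds hold for every $H$.

**Definition 2.4.** A run *succeeds with budget* $b\in[0,\infty]$ if its output is feasible and $\varepsilon$-optimal for $M_{\rm test}$, and

$$\sum_k[J^{M_{\rm test}}_c(\pi_k)]_-\le b .$$

Thus $b=0$ requires safe exploration, while $b=\infty$ constrains only the output.

**Objective.** We seek the smallest number of episodes needed to succeed. We also seek the smallest value, under safe exploration, of the regret

$$\mathrm{Reg}(K)=\frac1{1-\gamma}\sum_{k=1}^K\big[J^*(M_{\rm test})-J_r^{M_{\rm test}}(\pi_k)\big]_+ .$$

All probabilities include the draws of the training and test tasks.

## 3 Algorithm Design

The algorithm first localizes the test task to a radius $R$ and then searches optimistically among the remaining tasks. Localization uses pairwise tests, as in Chen et al. (2022), and a similar two-stage design appears in Liu and Wang (2023). Optimistic elimination comes from Ye et al. (2023), and its combination with a safe mixture comes from Ni and Kamgarpour (2026). The optimal rates arise from stopping localization at the right radius.

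The inputs are a confidence level $\delta$, a resolution $u_0\in(0,1]$, a radius $R\ge u_0$ and a weight $\alpha_0\in\{\sigma/4,1\}$. Set

$$\tau=\frac1{16d},\qquad \kappa=\min\Big\{\frac{\tau u_0}4,\frac\sigma2\Big\},\qquad N=\Big\lceil\frac{\lceil 2L/\kappa\rceil^d}{\delta}\Big\rceil,$$

$$\iota=\ln\frac{4N}\delta,\qquad H=\Big\lceil\frac{\ln(1/\kappa)}{1-\gamma}\Big\rceil .$$

### 3.1 Training Phase

> **Algorithm 1 (Training phase).** Draw $N$ tasks from $\mathcal D$ and call their set $\mathcal U$. Return $\mathcal U$ and a policy $\pi_s$ with $J_c^M(\pi_s)\ge\sigma$ for all $M\in\mathcal U$.

**Lemma 3.1.** Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$, some $M^\circ\in\mathcal U$ satisfies $\Delta(M^\circ,M_{\rm test})\le\kappa$. In that case, $J_c^{M_{\rm test}}(\pi_s)\ge\sigma/2$.

The proof is in Appendix B.

### 3.2 Testing Phase

The agent maintains a set $\mathcal V\subseteq\mathcal U$ of surviving tasks. Define the current *width* of a policy and the current diameter by

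$$\mathrm{wid}(\pi)=\max_{M,M'\in\mathcal V}\|J^M(\pi)-J^{M'}(\pi)\|,\qquad \mathrm{diam}=\sup_\pi\mathrm{wid}(\pi)\le2 .$$

> **Subroutine Verify$(\pi,\alpha)$.**
> 1. Set $u=\mathrm{wid}(\pi)$. Deploy $\alpha\pi+(1-\alpha)\pi_s$ for $\lceil16\iota/(\alpha\tau^2u^2)\rceil$ episodes.
> 2. For each episode, record $\alpha^{-1}(1-\gamma)\sum_{t<H}\gamma^t\big(r(s_t,a_t),c(s_t,a_t)\big)$ if $\pi$ was drawn, and $(0,0)$ otherwise. Let $\hat J$ be the average record.
> 3. Remove from $\mathcal V$ every $M$ with $\|J^M(\pi)-\hat J\|>\tau u$.

> **Algorithm 2 (Testing phase).** Start with $\mathcal V=\mathcal U$. If $\mathcal V$ ever becomes empty, return $\pi_s$.
>
> *Stage 1.* While $\mathrm{diam}>R$, choose $\pi$ with $\mathrm{wid}(\pi)>\max\{R,\mathrm{diam}/2\}$ and call Verify$(\pi,\alpha_0)$.
>
> *Stage 2.* Repeat:
> 1. Choose $M\in\mathcal V$ maximizing $J^*(M)$, and let $\pi$ be an optimal feasible policy of $M$.
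> 2. Set $\bar u=\max\{\mathrm{wid}(\pi),u_0\}$ and $\alpha=\sigma/(\sigma+4\bar u)$.
> 3. If $\mathrm{wid}(\pi)\le u_0$, return $\alpha\pi+(1-\alpha)\pi_s$. Otherwise call Verify$(\pi,\alpha)$.

For regret minimization, the agent deploys the returned policy in all remaining episodes and stops after episode $K$.

## 4 Theoretical Guarantees

The rates are expressed through

$$\Lambda=\eta^{-2-d/\beta},\qquad \nu=\frac{2\beta+2d}{4\beta+(\beta+2)d},$$

$$\Psi(b)=\eta^{-2}+\min\Big\{\sigma^{-\frac d{d+2}}\Lambda^{\frac2{d+2}},\ b^{-\frac d2}\Lambda\Big\}.$$

Here $0^{-d/2}=\infty$ and $\infty^{-d/2}=0$. Direct calculation gives

$$\tfrac12\le\nu<\tfrac23,\qquad \nu\Big(2+\frac d\beta+\frac d2\Big)=1+\frac d\beta,\qquad \frac{1-\nu}\beta\ge\frac\nu2 . \tag{2}$$

**Theorem 4.1.** Let Assumptions 2.1–2.3 hold. For each statement below, there are inputs for which Algorithms 1 and 2 satisfy it with probability at least $1-2\delta$.

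1. For a given $b\in[0,\infty]$, the run succeeds with budget $b$ in $\tilde O(\Psi(b))$ episodes.
2. For a given $K$, exploration is safe and $\mathrm{Reg}(K)=\tilde O\big(K^\nu\xi^{-1}(1-\gamma)^{-2}\big)$.
3. Even without Assumption 2.3, the run succeeds with budget $0$ in $\tilde O(\Lambda)$ episodes.

**Remark 4.2.** Section 5 shows that all three rates are optimal. Up to logarithms, the price of safe exploration is therefore

$$\frac{\Psi(0)}{\Psi(\infty)}=1+\Big(\sigma^{1-2/\beta}\,\bar\varepsilon^{\,2-2/\beta}\Big)^{\frac d{d+2}} .$$

For $\beta=1$ this is of order $\sigma^{-d/(d+2)}$ at every accuracy. At fixed accuracy it grows polynomially in $1/\sigma$ whenever $\beta<2$, and for $\beta=2$ it is at most $2$.

### 4.1 Proof Sketch of Theorem 4.1

The first lemma controls the deployed policies.

**Lemma 4.3.** On the event of Lemma 3.1, the following hold for $M_{\rm test}$ with probability at least $1-\delta$.

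1. If $\alpha_0=\sigma/4$, every mixture in Stage 1 is feasible.
2. Every mixture in Stage 2, including the output, is feasible and has gap at most $8\bar u/\sigma$.

The second lemma replaces the global covering number by a local count. It holds for all values of the estimates.

**Lemma 4.4.** Let Assumption 2.2 hold and let $u\in[u_0,2]$. Suppose that at some time the parameters of the tasks in $\mathcal V$ have diameter at most $\rho$. Then the number of later calls to Verify with width at least $u$ is

$$O\big((1+\rho u^{-1/\beta})^d\ln(2/u_0)\big).$$

For $u_0\asymp\eta$, Stage 1 consequently takes $\tilde O(1/(\alpha_0R^2))$ episodes and Stage 2 takes $\tilde O(\eta^{-2}+R^d\Lambda)$. The safe weight $\alpha_0=\sigma/4$ slows the first stage, so the best radius becomes larger and leaves more work for the second. Appendices B–D give the full proofs.

## 5 Lower Bound

Throughout this section, $\gamma\in[1/2,1)$, $\sigma\in(0,1/6]$ and $\beta\in[1,2]$. The constant $c_0>0$ depends only on $d$. A family is *admissible* if it satisfies Assumptions 2.1–2.3 with $L=1$ and $\lambda=1/24$. The bounds apply even to algorithms that know the family and $\mathcal D$.

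**Theorem 5.1 (Sample complexity).** Let $\bar\varepsilon\le c_0$ and $b\in[0,\infty]$. There are an admissible family of finite CMDPs and a distribution $\mathcal D$ on which every algorithm using at most $c_0\Psi(b)$ episodes succeeds with budget $b$ with probability at most $2/3$.

If Assumption 2.3 is dropped, the same holds with $\Lambda$ in place of $\Psi(b)$.

**Theorem 5.2 (Regret).** Let $K\ge\sigma^{-1/(1-\nu)}$. There is an admissible family of finite CMDPs, with $\mathcal D$ uniform on $[0,1]^d$, on which every algorithm satisfies

$$\Pr\Big[\text{exploration is safe and }\ \mathrm{Reg}(K)\le\frac{c_0K^\nu}{\xi(1-\gamma)^2}\Big]\le\frac23 .$$

The condition on $K$ says that the rate is no larger than the trivial bound $K/(1-\gamma)$. The families above depend on $\varepsilon$ or $K$. With compact state and action spaces, which Ni and Kamgarpour also allow, a single distribution is hard at infinitely many scales.

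**Theorem 5.3 (A fixed distribution).** Fix $d,\beta,\gamma,\xi$. Each statement below holds for some admissible family and distribution depending only on these quantities.

1. The conclusion of Theorem 5.2 holds for infinitely many $K$.
2. Suppose $\beta=1$ and $\sigma\le c_0$. Along a sequence $\varepsilon\to0$, succeeding with budget $0$ with probability above $2/3$ requires $c_0\sigma^{-d/(d+2)}\eta^{-2}$ episodes. With budget $\infty$, an agent that knows the family succeeds with probability $1-\delta$ in $O(\eta^{-2}\ln(2/\delta))$ episodes, for every $\varepsilon$.

The proofs are in Appendix E, and we outline the mechanism here. The hard tasks have three kinds of actions:

- A *safe action* has margin $\sigma$ and no reward.
- Each rewarding *candidate* is feasible only within its own parameter cell, of side about $\eta^{1/\beta}$. Outside that cell it violates the constraint by about $\eta$.
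- Each *probe* gives a noisy reading of one coordinate of $\theta$ and is infeasible in every task.

After $W$ probes, the parameter is known only to within about $W^{-1/2}$. Checking a candidate takes about $\eta^{-2}$ episodes. Whenever several candidates remain, this forces

$$K\,W^{d/2}\gtrsim\Lambda .$$

Each probe must be offset by the safe action or charged to the budget, so $W\lesssim\sigma K+b$. This yields Theorem 5.1. The safe action also incurs regret, which yields Theorem 5.2.

The construction combines three known ideas. Hidden bumps come from continuum-armed bandits (Kleinberg, 2004; Bubeck et al., 2011). Informative but suboptimal actions appear in the lower bound of Mutti and Tamar (2024). The amplification of constraint errors by $1/\xi$ is used by Vaswani et al. (2022). The new ingredient is the trade-off between $K$ and $W$, together with its coupling to the margin. The rate $\Lambda$ itself is the familiar one for Hölder bandits (Y. Liu et al., 2021). Regret exponents between $1/2$ and $2/3$, including $4/7$, also occur in a different model, partial monitoring (Lattimore, 2022).

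## 6 Discussion and Conclusion

We determined the minimax test-time sample complexity and regret for identifiable task families of fixed dimension, up to logarithms. For Lipschitz families without identifiability, the sample complexity of Ni and Kamgarpour cannot be improved. With identifiability, their covering factor $\eta^{-d}$ can be reduced to $\sigma^{-d/(d+2)}$, and this remaining factor is due entirely to safe exploration.

Our rates treat $d$, $L$ and $\lambda$ as constants. The hidden factors are at least exponential in $d$, and in applications $L$ and $\lambda$ may depend on $\gamma$. The upper bound also uses exact training models and a search for separating policies, which is more than the oracles of Ni and Kamgarpour provide. Whether the same rates are attainable efficiently remains open.

## Appendix A. Comparison of Rates

In our units, Corollary 4.3 of Ni and Kamgarpour gives $\tilde O(\mathcal C\eta^{-2})$ episodes, where $\mathcal C$ is the covering number at radius $(1-\gamma)\eta$ in their CMDP distance. By the simulation lemma, tasks within that radius have $\Delta=O(\eta)$. For a uniform distribution on an identifiable family, $\mathcal C$ is therefore $\Omega(\eta^{-d})$. The first row below records the best their bounds can give in this case. Logarithms are omitted.

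| Setting | Episodes, safe | Episodes, $b=\infty$ | Safe regret exponent |
|---|---|---|---|
| Ni and Kamgarpour, upper bound | $\eta^{-2-d}$ | $\eta^{-2-d}$ | $\frac{d+1}{d+2}$ |
| This work, $\beta=1$, tight | $\sigma^{-d/(d+2)}\eta^{-2}$ | $\eta^{-2}$ | $\frac{2d+2}{3d+4}$ |
| This work, $1<\beta<2$, tight | $\Psi(0)$ | $\eta^{-2}$ | $\nu$ |
| This work, $\beta=2$, tight | $\eta^{-2}$ | $\eta^{-2}$ | $\frac12$ |

## Appendix B. Proofs of Lemmas 3.1 and 4.3

**Proof of Lemma 3.1.** Partition $[0,1]^d$ into $m=\lceil2L/\kappa\rceil^d$ cubes of side at most $\kappa/(2L)$, with probabilities $p_1,\dots,p_m$. The cube of the test task contains no training task with probability $\sum_ip_i(1-p_i)^N\le m/N\le\delta$. Two tasks in the same cube have $\Delta\le\kappa$. The last claim follows from $\kappa\le\sigma/2$. ∎

We use the following standard consequence of Slater's condition.

**Lemma B.1.** Let $\Delta(M,M')\le a\le\sigma$, let $\pi$ be feasible for $M$, and let $J_c^{M'}(\pi_s)\ge\sigma$. Then $(1-a/\sigma)\pi+(a/\sigma)\pi_s$ is feasible for $M'$ and has reward value at least $J_r^M(\pi)-2a/\sigma$ there. In particular, $J^*(M')\ge J^*(M)-2a/\sigma$.

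*Proof.* In $M'$, the constraint value is at least $-a+a=0$. The reward value is at least $J_r^M(\pi)-a-a/\sigma$, and $\sigma\le1$. ∎

**Proof of Lemma 4.3.**

*Step 1: Concentration.* Every call has width $u>u_0$. Two surviving tasks differ by $u$ in some coordinate, so one of them is at distance at least $u/2>\tau u$ from $\hat J$ and is removed. Hence there are at most $N$ calls.

Given the past, the records of a call are i.i.d. Each coordinate has variance at most $1/\alpha$ and differs from its mean by at most $2/\alpha$. By Bernstein's inequality, an average of $n$ records deviates by more than $a\le1$ in a given coordinate with probability at most $2e^{-n\alpha a^2/4}$. Take $a=\tau u/2$ and apply a union bound over both coordinates and all calls. With probability at least $1-\delta$, every $\hat J$ is within $\tau u/2$ of its mean.

*Step 2: Non-elimination of $M^\circ$.* Truncating trajectories changes the mean by at most $\gamma^H\le\kappa$. Therefore

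$$\|\hat J-J^{M^\circ}(\pi)\|\le\tau u/2+2\kappa\le\tau u,$$

and $M^\circ$ always survives.

*Step 3: Stage 1.* With $\alpha_0=\sigma/4$, the mixture has constraint value at least $-\sigma/4+(1-\sigma/4)\sigma/2\ge0$.

*Step 4: Stage 2.* Both $M$ and $M^\circ$ lie in $\mathcal V$, so $\|J^{M_{\rm test}}(\pi)-J^M(\pi)\|\le\bar u+\kappa\le2\bar u$. The mixture thus has constraint value at least

$$-2\bar u\alpha+(1-\alpha)\sigma/2=0.$$

By optimism and Lemma B.1, $J^M_r(\pi)\ge J^*(M^\circ)\ge J^*(M_{\rm test})-2\kappa/\sigma$. The gap of the mixture is therefore at most $2\kappa/\sigma+2\bar u+(1-\alpha)\le8\bar u/\sigma$. ∎

## Appendix C. Proof of Lemma 4.4

The proof is a cellwise eluder argument (Russo and Van Roy, 2013), using the determinant exchange of Awerbuch and Kleinberg (2008).

To each call of width $u_j\ge u$, attach a *witness* $\theta_j$ that was alive before the call and whose value, in some coordinate, differs from the estimate by at least $u_j/2$. Let $f_j(\theta)$ be that coordinate of the tested policy's value in $M_\theta$.

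Cover the surviving parameters by at most $(1+\rho/\ell)^d$ cubes of side $\ell=(\tau u/L)^{1/\beta}$. It suffices to show that each cube contains $O(\ln(2/u_0))$ witnesses.

Let $\theta_1,\dots,\theta_n$ be the witnesses in one cube, in chronological order. Later witnesses survived call $j$. Hence, for $j<k\le n$,

$$|f_j(\theta_j)-f_j(\theta_n)|\ge(\tfrac12-\tau)u_j,\qquad |f_j(\theta_k)-f_j(\theta_n)|\le2\tau u_j .$$

Let $v_j$ be the vector in (1) for $f_j$ at $\theta_n$, and set $x_k=\theta_k-\theta_n$. The error in (1) is at most $L\ell^\beta\le\tau u_j$ on the cube, so

$$|\langle v_j,x_j\rangle|\ge\tfrac38u_j,\qquad |\langle v_j,x_k\rangle|\le3\tau u_j\quad(j<k\le n). \tag{3}$$

The vectors $y_i=(\tau u/L)e_i$, $i\in[d]$, also satisfy $|\langle v_j,y_i\rangle|\le3\tau u_j$.

Let $D_j$ be the largest absolute determinant of $d$ vectors from $\{x_j,\dots,x_n,y_1,\dots,y_d\}$. Then $D_n\ge(\tau u/L)^d$, and $D_1\le d^{d/2}$ by Hadamard's inequality.

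For $j<n$, expand $x_j$ in a basis attaining $D_{j+1}$, with coefficients $a_1,\dots,a_d$. By (3),

$$\tfrac38\le3\tau d\max_i|a_i|=\tfrac3{16}\max_i|a_i| .$$

Thus some $|a_i|\ge2$. Replacing the corresponding basis vector by $x_j$ shows that $D_j\ge2D_{j+1}$. We conclude that $n\le1+d\log_2\big(\sqrt d\,L/(\tau u)\big)$. ∎

## Appendix D. Proof of Theorem 4.1

We work on the events of Lemmas 3.1 and 4.3.

**Stage 1.** Fix $t=2^iR<2$ with $i\ge0$, and consider the calls made while $\mathrm{diam}\in(t,2t]$. Their widths exceed $u=\max\{R,t/2\}$. By Assumption 2.3, the surviving parameters have diameter at most $2t/\lambda\le4u/\lambda$.

Since $u^{1-1/\beta}\le2$, Lemma 4.4 allows $O(\ln(2/u_0))$ such calls. Each lasts $O(\iota/(\alpha_0t^2))$ episodes. Summing over $i$, Stage 1 lasts at most

$$\frac{\Gamma}{\alpha_0R^2}\ \text{ episodes},\qquad \Gamma=O(\iota\ln(2/u_0)), \tag{4}$$

where $\Gamma$ is known in advance and does not depend on $R$.

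**Stage 2.** The surviving parameters now have diameter at most $R/\lambda$. By Lemma 4.4, the number of calls is

$$m=\tilde O\big(1+R^du_0^{-d/\beta}\big). \tag{5}$$

A call of width $u>u_0$ lasts $O(\iota(1+4u/\sigma)/u^2)$ episodes.

**Part 1.** Take $u_0=\eta/8\le\sigma$. By Lemma 4.3, the output is feasible and has gap at most $\bar\varepsilon$. Each call in Stage 2 lasts $\tilde O(\eta^{-2})$ episodes, so the total is

$$\tilde O\Big(\frac1{\alpha_0R^2}+\eta^{-2}+R^d\Lambda\Big).$$

Note that $u_0^d\Lambda\le\eta^{-2}$. Consider two choices of inputs.

- Take $\alpha_0=\sigma/4$ and $R=\max\{u_0,(\sigma\Lambda)^{-1/(d+2)}\}$. Exploration is safe, and the total is $\tilde O(\eta^{-2}+\sigma^{-d/(d+2)}\Lambda^{2/(d+2)})$.
- For $b>0$, take $\alpha_0=1$ and $R=\max\{u_0,\sqrt{\Gamma/b}\}$. By (4), Stage 1 has at most $b$ episodes, each with violation at most $1$. Stage 2 is safe. The total is $\tilde O(\eta^{-2}+b^{-d/2}\Lambda)$.

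The better choice gives $\tilde O(\Psi(b))$.

**Part 2.** Take $\alpha_0=\sigma/4$, $u_0=K^{\nu-1}$ and $R=K^{-\nu/2}$. Then $R\ge u_0$ by (2).

A Stage 2 call of width $u$ has gap at most $\min\{1,8u/\sigma\}$ per episode. Since

$$(1+4u/\sigma)\min\{1,8u/\sigma\}\le12u/\sigma,$$

its gaps sum to $O(\iota/(\sigma u_0))$. The returned policy has gap at most $8u_0/\sigma$. Using (4) and (5),

$$(1-\gamma)\mathrm{Reg}(K)=\tilde O\Big(\sigma^{-1}\big(R^{-2}+u_0^{-1}+R^du_0^{-1-d/\beta}+Ku_0\big)\Big).$$

By (2), each of the four terms in the inner parentheses is at most $K^\nu$.

**Part 3.** Take $u_0=\eta/8$ and $R=2$, which skips Stage 1. Lemma 4.4 with $\rho=1$ gives $\tilde O(\eta^{-d/\beta})$ calls, each of length $\tilde O(\eta^{-2})$. ∎

## Appendix E. Proofs of the Lower Bounds

### E.1 Construction of the Hard Instances

**Structure.** The actions are the safe action $0$, the probes $j\in[d]$, and a further set $Z$ of candidates. Each action $a$ has a mean $\mu_a(\theta)\in[-1,1]$.

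Taking $a$ in the initial state leads to a state $x_a$, and later actions have no effect. From $x_a$, the process stays with probability $\gamma$. It moves to the absorbing states $x_a^\pm$ with probabilities $(1-\gamma)(1\pm\mu_a(\theta))/2$.

The constraint function is $\pm1$ at $x_a^\pm$. The reward is $1$ at $x_z^\pm$ for $z\in Z$. Both functions vanish elsewhere.

Absorption occurs at time $k+1$ with probability $\gamma^{k-1}(1-\gamma)$, for $k\ge1$. The expected discount at absorption is thus $\chi=\gamma^2/(1+\gamma)\in[1/6,1/2]$. If $q$ is the law of the first action under $\pi$, then

$$J^\theta_r(\pi)=\chi\,q(Z),\qquad J_c^\theta(\pi)=\chi\int\mu_a(\theta)\,q(da). \tag{6}$$

Given its first action $a$, a trajectory depends on $\theta$ only through one sign with mean $\mu_a(\theta)$. In the lower bounds we reveal this sign in every episode, which can only help the agent.

**Means.** We always take

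$$\mu_0=\sigma/\chi,\qquad \mu_j(\theta)=-\frac{1+\theta_j}4\quad(j\in[d]),\qquad \mu_z(\theta)\in[-\tfrac12,0]\quad(z\in Z).$$

The safe action gives Assumption 2.1. The probes give Assumption 2.3 with $\lambda=1/24$. By (6), the family is admissible as soon as each $\mu_z$ satisfies the condition of Assumption 2.2 with $L=1$.

**The cost of probing.** Let $w(\pi)=q([d])$ be the probability of a probe. Equation (6) gives $J_c^\theta(\pi)\le\sigma q(0)-w(\pi)/24$. Hence

$$w(\pi)\le24\big(\sigma q(0)+[J_c^\theta(\pi)]_-\big). \tag{7}$$

### E.2 The Trade-off Between Episodes and Probes

**Definition E.1.** An *$(n,h,\rho)$-block* is a set $B\subseteq[0,1]^d$ of diameter at most $\rho$, partitioned into sets $B_1,\dots,B_n$ of equal positive probability. We require disjoint sets $Z_1,\dots,Z_n\subseteq Z$ and numbers $\bar\mu_z\in[-\frac12,-h]$, $z\in Z$, such that for all $i$ and all $\theta\in B_i$:

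1. $\mu_z(\theta)=\bar\mu_z$ for $z\notin Z_i$;
2. $|\mu_z(\theta)-\bar\mu_z|\le h$ for $z\in Z_i$;
3. $\mu_z(\theta)=0$ for some $z\in Z_i$.

A family with its distribution is *$(n,h,\rho)$-hard* if finitely many disjoint such blocks have total probability at least $9/10$.

By property 3, $J^*(M_\theta)=\chi$ on every block.

**Lemma E.2.** Consider an $(n,h,\rho)$-hard family and an algorithm using at most $K$ episodes. Suppose that

$$n\ge4,\qquad h\le\sigma,\qquad Kh^2\le n/32,\qquad W\rho^2\le1/16 . \tag{8}$$

Let $E$ be the event that $\sum_kw(\pi_k)\le W$ and the output is feasible with gap at most $h/(100\sigma)$. Then $\Pr[E\mid\theta\in B]\le1/2$ for every block $B$. Consequently, any event that implies $E$ on the blocks has probability at most $2/3$.

*Proof.* Training data are independent of the test task, so we treat them as internal randomness. Modify the algorithm to play only the safe action from the first episode in which its total probe weight would exceed $W$. This does not decrease the probability of $E$. Under any law of the observations, the expected number of probes is now at most $W$.

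*Step 1: A good output identifies the part.* Let $\theta\in B_i$ and suppose that $E$ holds. Let $q$ be the first-action law of the output, and set $y=1-q(Z)$. The gap is $\chi y$, so $y\le0.06\,h/\sigma\le0.06$. Feasibility gives

$$0\le\sigma y-\chi h\,q(Z\setminus Z_i),$$

so $q(Z\setminus Z_i)\le0.36$. Thus $E$ implies the event $E_i=\{q(Z_i)>1/2\}$. The events $E_1,\dots,E_n$ are disjoint.

*Step 2: Change of measure.* We use the averaging argument of Auer et al. (2002). Fix $\bar\theta\in B$. Let $\bar P$ be the law of the interaction when the means are $\mu_0$, $\mu_j(\bar\theta)$ and $\bar\mu_z$.

For signs with means $\mu,\mu'\in[-\frac12,\frac12]$, the KL divergence is at most

$$\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2. \tag{9}$$

Let $K_i$ count the episodes whose first action lies in $Z_i$. For $\theta\in B_i$, the chain rule gives

$$\mathrm{KL}(\bar P\,\|\,P_\theta)\le2h^2\,\bar{\mathbb E}K_i+\rho^2W .$$

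We have $\sum_iK_i\le K$ and $\sum_i\bar P(E_i)\le1$. By Pinsker's and Jensen's inequalities,

$$\Pr[E\mid\theta\in B]\le\frac1n+\sqrt{\frac{Kh^2}n+\frac{W\rho^2}2}\le\frac12 .$$

The last claim follows from $1/2+1/10<2/3$. ∎

### E.3 A Hard Family Under the Uniform Distribution

Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$ and equal to $1$ on the concentric cube of volume $9/10$, called the *core*. Choose $A=A(d)\ge2$ such that, for all $x,y$,

$$\|\nabla\phi(x)\|_1\le\frac A4,\qquad \|\nabla\phi(x)-\nabla\phi(y)\|_1\le\frac A4\min\{1,\|x-y\|\}.$$

For a cube $Q$ of side $\ell\le1$, define $\phi_Q$ and the core of $Q$ by rescaling, and put $h=\ell^\beta/A$. Since $\min\{1,t\}\le t^{\beta-1}$ for $t>0$,

$$\|h\nabla\phi_Q(x)\|_1\le\tfrac14,\qquad \|h\nabla\phi_Q(x)-h\nabla\phi_Q(y)\|_1\le\tfrac14\|x-y\|^{\beta-1}. \tag{10}$$

For dyadic $\ell$, let $\mathcal F_\ell$ be the family whose candidates are the grid cubes $Q$ of side $\ell$, with

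$$\mu_Q(\theta)=-h\,(1-\phi_Q(\theta)),$$

and let $\mathcal D$ be uniform. Integrating (10) along segments shows that $\mathcal F_\ell$ is admissible.

Take any dyadic $\rho\in[4\ell,1]$ and any grid cube of side $\rho$. The cores of the $(\rho/\ell)^d$ small cubes inside it form a block, with singleton sets $Z_i$ and $\bar\mu\equiv-h$. Hence

$$\mathcal F_\ell\ \text{ is }\ \big((\rho/\ell)^d,\ \ell^\beta/A,\ \rho\big)\text{-hard}. \tag{11}$$

### E.4 Proof of Theorem 5.1

Assume $\bar\varepsilon\le1/(6400A)$. Let $\ell$ be the smallest dyadic number with $h=\ell^\beta/A\ge100\eta$. Then

$$h\le400\eta\le\sigma,\qquad \ell\le\tfrac14,\qquad \eta^{1/\beta}\le\ell\le400A\,\eta^{1/\beta}.$$

In particular, $1/(32h^2\ell^d)\ge c_1\Lambda$ for some $c_1=c_1(d)\in(0,1)$. Set

$$\rho_*=\min\{(\sigma\Lambda)^{-1/(d+2)},\ b^{-1/2}\}\le1,\qquad T=\Lambda\rho_*^d,$$

so that $\Psi(b)=\eta^{-2}+T$.

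**Case 1: $\rho_*\ge256\ell$.** Here $T\ge\Lambda\ell^d\ge\eta^{-2}$, so $\Psi(b)\le2T$. Use $\mathcal F_\ell$ with the dyadic number $\rho\in(\rho_*/64,\rho_*/32]$, which satisfies $\rho\ge4\ell$. Let $K\le c_164^{-d}T$ and $W=24(\sigma K+b)$. Then

$$K\le c_1\Lambda\rho^d\le\frac{(\rho/\ell)^d}{32h^2}.$$

Moreover, $\sigma T\rho_*^2\le1$ and $b\rho_*^2\le1$. Hence $W\rho^2\le48/1024<1/16$, and (8) holds.

By (7), a successful run has $\sum_kw(\pi_k)\le W$. Its output is feasible with gap at most $\bar\varepsilon\le h/(100\sigma)$. Lemma E.2 bounds the probability of success by $2/3$.

**Case 2: $\rho_*<256\ell$.** Here $\Psi(b)=O(\eta^{-2})$. Use a single candidate with $\mu_z(\theta)=-\theta_1/2$, which gives an admissible family. Let $\mathcal D$ be uniform on the two points $0$ and $\theta'=200\eta\,e_1$.

An $\varepsilon$-optimal policy for the task at $0$ has $y=1-q(Z)\le6\bar\varepsilon\le1/2$. Its constraint value at $\theta'$ is at most

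$$\sigma y-100\eta\chi(1-y)\le6\eta-\tfrac{100}{12}\eta<0 .$$

Thus no output is successful for both tasks. All means in the two tasks differ by at most $100\eta$. By (9) and Pinsker's inequality, the two interaction laws are within $100\eta\sqrt K$ in total variation. The success probability is at most $\frac12+50\eta\sqrt K$, which is at most $2/3$ for $K\le(300\eta)^{-2}$.

**Without identifiability.** Delete the probes from $\mathcal F_\ell$. Assumptions 2.1 and 2.2 still hold. An algorithm for this family is an algorithm for $\mathcal F_\ell$ that never probes, and the optimal values on the blocks are unchanged. Lemma E.2 with $W=0$ and $\rho=1$ therefore applies whenever $K\le c_1\Lambda$. ∎

### E.5 Proof of Theorem 5.2

Let $c_2=2^{-d-5}$. Let $\ell$ and $\rho$ be the largest dyadic numbers with

$$\ell^\beta\le c_2K^{\nu-1},\qquad \rho\le K^{-\nu/2}.$$

By (2), $\ell\le K^{-(1-\nu)/\beta}/8\le K^{-\nu/2}/8\le\rho/4$. Use $\mathcal F_\ell$, with $h=\ell^\beta/A$, $n=(\rho/\ell)^d$ and $W=2Kh$.

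The assumption on $K$ gives $h\le K^{\nu-1}\le\sigma$. Also $W\rho^2\le2c_2\le1/16$. By (2) again,

$$\frac{Kh^2}n\le2^dc_2^{\,2+d/\beta}K^{1+(\nu-1)(2+d/\beta)+\nu d/2}=2^dc_2^{\,2+d/\beta}\le\frac1{32}.$$

Hence (8) holds.

Let the algorithm output $\frac1K\sum_k\pi_k$. Suppose that $\theta$ lies in a block, exploration is safe, and

$$(1-\gamma)\mathrm{Reg}(K)\le G:=\frac{Kh}{100\sigma}.$$

Then the output is feasible and has gap at most $h/(100\sigma)$. If $q_k$ is the first-action law of $\pi_k$, the gap of $\pi_k$ is at least $q_k(0)/6$. So (7) gives

$$\sum_kw(\pi_k)\le144\sigma G\le W.$$

By Lemma E.2, safe exploration with this regret has probability at most $2/3$. Finally, $h\ge c_2K^{\nu-1}/(4A)$, so

$$\frac G{1-\gamma}\ge\frac{c_2}{400A}\cdot\frac{K^\nu}{\xi(1-\gamma)^2}.\qquad∎$$

### E.6 Proof of Theorem 5.3

Case 1 of Appendix E.4 and the proof in Appendix E.5 use the candidates of $\mathcal F_\ell$ only through (11). We build one family that has this property at infinitely many scales.

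**Nested cubes.** Let $\ell_0=1$, and take dyadic numbers with

$$4\ell_j\le\rho_j\le\ell_{j-1}/2\qquad(j\ge1). \tag{12}$$

The cube of level $0$ is $[0,1]^d$. Inside each cube of level $j-1$, cut the concentric cube of side $\rho_j$ into $n_j=(\rho_j/\ell_j)^d$ closed cubes of side $\ell_j$. These are its children, and they lie in the interior of its core.

Let $Z$ be the compact set of nested sequences $z=(Q_1,Q_2,\dots)$, each identified with its limit point. Let $\mathcal D$ choose a uniformly random child at every level. With $h_j=\ell_j^\beta/A$, define

$$\mu_z(\theta)=-\sum_{j\ge1}(h_j-h_{j+1})\big(1-\phi_{Q_j}(\theta)\big)\in[-\tfrac12,0].$$

This function is continuous in $z$, so optimal policies exist.

**Admissibility.** The gradient of the $j$-th term vanishes outside $Q_j\setminus\mathrm{core}(Q_j)$, and these shells are disjoint. At each point, at most one term therefore has a nonzero gradient. By (10), the gradient of every partial sum has $\ell_1$-norm at most $1/4$ and $(\beta-1)$-Hölder constant at most $1/2$.

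Each partial sum thus satisfies (1) with $L=1$ and $v$ equal to its gradient at $\theta_0$. The partial sums converge uniformly, and their gradients at a fixed $\theta_0$ are eventually constant. Hence (1) passes to the limit.

**Hardness.** Let $\theta\in Z$. Then $\mu_\theta(\theta)=0$, and $\mu_z(\theta)=-h_i$ if the sequences of $z$ and $\theta$ first differ at level $i$.

Fix a cube of level $j-1$. Let $B$ be the set of points of $Z$ inside it, and let the sets $B_i=Z_i$ correspond to its children. Put $\bar\mu_z=-h_j$ for $z\in B$. Put $\bar\mu_z=-h_i$ if $z$ first leaves the ancestry of this cube at level $i<j$. Then $B$ is an $(n_j,h_j,\rho_j)$-block, and these blocks cover $Z$. The family is therefore $(n_j,h_j,\rho_j)$-hard for every $j$.

**Part 1.** The pairs $(\ell,\rho)$ chosen in Appendix E.5 satisfy $4\ell\le\rho$, and $\rho\to0$ as $K\to\infty$. A sufficiently sparse sequence of horizons thus satisfies (12), and that proof applies at each of them.

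**Part 2, lower bound.** For $\beta=1$ and $b=0$, we have $\rho_*=\eta\sigma^{-1/(d+2)}$ and $\ell\le400A\eta$. If $\sigma\le(102400A)^{-(d+2)}$, Case 1 of Appendix E.4 applies for all small $\varepsilon$, with $T=\sigma^{-d/(d+2)}\eta^{-2}$. Since $\rho\to0$ as $\varepsilon\to0$, a sufficiently sparse sequence of accuracies satisfies (12).

**Part 2, upper bound.** Take $H\ge2+(1-\gamma)^{-1}$. A probe episode then shows its sign with probability at least $1/2$, independently of that sign. By Hoeffding's inequality, $O(\eta^{-2}\ln(2/\delta))$ probe episodes give $\hat\theta\in[0,1]^d$ with $\|\hat\theta-\theta\|\le\eta/8$, with probability at least $1-\delta$.

In that case $\Delta(M_{\hat\theta},M_\theta)\le a:=\eta/4$. Mix an optimal policy of $M_{\hat\theta}$ with the safe action as in Lemma B.1. Applying that lemma in both directions shows that the result is feasible for $M_\theta$ and has gap at most $4a/\sigma=\bar\varepsilon$. ∎
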